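# Optimal Sparse Formulas for the Probabilistic Easy Variational Causal Effect

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $Y=g(\mathbf X)$, where $\mathbf X$ is a vector of $n$ treatments. The Probabilistic Easy Variational Causal Effect (PEACE) of Faghihi and Saki is a weighted total variation of $g$, and its discrete version reads all $2^n$ vertices of every cube of a grid. In this paper, we determine how far this number can be reduced. We judge a linear difference formula by its inflation, the largest factor by which it overstates the total variation on a randomly shifted grid. The formula of Faghihi and Saki has inflation at most $\pi/2$ in every dimension. Among formulas reading at most $N$ vertices, where $n^3\le N\le2^n$, the least inflation is of order $\sqrt r/\log(2r)$, where $r=n/\log_2N$. If a treatment without effect must receive the contrast zero, then the least inflation is of order $\sqrt{n/\log(2N/n)}$ for all $n<N\le 2^n$. Hence, bounded inflation requires exponentially many vertices, and this remains true for randomized formulas.

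## 1. Introduction

To measure the joint effect of several treatments, one compares the outcome at different combinations of their values. Even with two values for each of $n$ treatments, there are $2^n$ combinations. It is therefore important to know what is lost when only some of them are used.

In [6], Faghihi and Saki proposed a measure of the joint effect called PEACE. Let $Y=g(\mathbf X)$, where $\mathbf X$ has density $f$ on $\Omega\subseteq\mathbb R^n$, and let $d\ge0$. For continuously differentiable $g$, their Theorem 4.6 gives
$$\mathrm{PEACE}_d(\mathbf X\to Y)=\int_\Omega|\nabla g|\,f^{2d}\,dx .$$
They also introduced a discrete total variation based on fluxes, in preference to the forward differences of Rudin, Osher and Fatemi [17]. On a cube with center $x$ and side $2h$, their formula replaces $\nabla g(x)$ by
$$D_hg(x)=\frac1{2^nh}\sum_{s\in\{-1,1\}^n}s\,g(x+hs).$$
They justified this choice by its compatibility with the continuous definition for each fixed smooth $g$ [6, Theorem 6.2].

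However, every linear formula $L_h$ that is exact on affine functions has this compatibility, and some of these formulas read only $n+1$ vertices. To tell them apart, we ask for a comparison that is uniform in $g$. Averaging over the position of the grid leads to the *inflation*
$$A(L)=\sup_g\frac{\int|L_hg|\,dx}{\int|\nabla g|\,dx},$$
which does not depend on $h$. In Theorem 4.1, we show that $A(D)\le\pi/2$ for every $n$. In Theorems 5.2 and 6.2, which form our main result, we show that
$$\inf\{A(L):L\text{ reads at most }N\text{ vertices}\}\asymp\frac{\sqrt r}{\log(2r)},\qquad r=\frac n{\log_2N},\tag{1}$$
for $n^3\le N\le2^n$, with absolute constants. For formulas that change only one treatment within each comparison, Theorems 5.3 and 6.1 give the order $\sqrt{n/\log(2N/n)}$ instead. Thus, the exponent in the cost $2^n$ of the formula of [6] can be lowered by a constant factor, and no further, if the inflation is to stay bounded.

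Earlier work on discrete total variations mostly concerns a fixed dimension (see the survey [4]). For randomly shifted grids in $\mathbb R^3$, Ziegel and Kiderlen [19] found weights for vertex configurations that minimize the worst asymptotic error in surface area, which is about 4%. Svane [18] showed that no local formula is asymptotically unbiased. These results treat a fixed set as $h\to0$ and do not limit the number of vertices. The closest dimension-free results are Ledoux's bound of noise sensitivity by perimeter [12] and the surface area testers of Kothari, Nayyeri, O'Donnell and Wu [11] and Neeman [15]. They use scalar differences along random directions, and these differences do not estimate the vector $\nabla g$. For $D$, the triangle inequality gives only $A(D)\le\sqrt n$. We know of no earlier dimension-free bound for $A(D)$, and of no earlier trade-off between inflation and the number of vertices.

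Our proofs borrow several ideas. The test function for the lower bounds comes from the spherical cubes of Kindler, O'Donnell, Rao and Wigderson [10] (see also [1]). We combine it with coordinate sampling [9] and a telescoping sum over nested partitions, as in embeddings of transportation distances [5]. The proof of Theorem 4.1 is modeled on the semigroup method of Bakry and Ledoux [2], with straight-line motion in place of diffusion. To obtain the logarithm in (1), we prove a dimension-free covering statement in the spirit of Gustin's boxing inequality [7]. It uses the variational sets of Barozzi, Gonzalez and Tamanini [3] and a volume estimate of Heintze–Karcher type [8]. We derive that estimate by adding translates one at a time, as Petridis did for sumsets [16].

The paper is arranged as follows. Section 2 collects the background. In Section 3, we define the inflation and relate it to PEACE. Section 4 treats the formula of [6]. Section 5 contains the lower bounds, and Section 6 the matching constructions. Examples and a conclusion follow in Sections 7 and 8. The covering statement is proved in Appendix A, and all other proofs are in Appendices B and C.

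## 2. Preliminaries

In this section, we fix the notation and state the standard facts that we use.

### Some Notations

We assume $n\ge2$ and write $[n]=\{1,\dots,n\}$ and $Q=\{-1,1\}^n$. The symbol $|\cdot|$ denotes Euclidean length, Lebesgue measure or cardinality. For $B\subseteq[n]$, the vector $x_B$ is obtained from $x$ by setting the coordinates outside $B$ to zero, and $\nabla_Bg=(\nabla g)_B$. We regard $\{-1,1\}^B$ as a subset of $\mathbb R^n$ in the same way. Also, $\mathbf 1=(1,\dots,1)$.

The letters $c,C$ denote positive absolute constants that may change between occurrences. We write $u\asymp v$ if $cv\le u\le Cv$. Logarithms without a subscript are natural.

### Sets of Finite Perimeter

We work in $\mathbb R^n$ or in a flat torus $\mathbb T=(\mathbb R/R\mathbb Z)^n$. The perimeter $P(E)$ is the total variation of $1_E$. We use the following facts from [13].

The perimeter is lower semicontinuous under $L^1$ convergence, and it is submodular:
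$$P(E\cup F)+P(E\cap F)\le P(E)+P(F).$$
A sequence of subsets of $\mathbb T$ with bounded perimeters has an $L^1$ convergent subsequence. For Lipschitz $u$, the coarea formula states that $\int|\nabla u|=\int_{\mathbb R} P(\{u>\lambda\})\,d\lambda$.

Let $\nu$ be the unit normal on the reduced boundary $\partial^*E$, and put $P_B(E)=\int_{\partial^*E}|\nu_B|$. Every mollification $\rho$ of $1_E$ satisfies $\|\nabla_B\rho\|_1\le P_B(E)$. If $\mathcal B$ is a partition of $[n]$, then the Cauchy–Schwarz inequality gives
$$\sum_{B\in\mathcal B}P_B(E)\le\sqrt{|\mathcal B|}\,P(E).\tag{2}$$

### The Gaussian Isoperimetric Function

Let $\Phi$ be the standard normal distribution function, and let $I=\Phi'\circ\Phi^{-1}$, with $I(0)=I(1)=0$. Then $I(p)=I(1-p)$, $I''=-1/I$, and $I(p)\sim p\sqrt{2\log(1/p)}$ as $p\to0$.

The function $\psi(p)=p\sqrt{\log(e/p)}$ is increasing and concave on $[0,1]$. We have $I\le C\psi$ on $[0,1]$ and $\psi\le CI$ on $[0,1/2]$. For $0<\eta\le1/4$, we set
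$$I_\eta(p)=I\bigl(\eta+(1-2\eta)p\bigr).$$
This function is symmetric about $1/2$, and $I_\eta\ge I$.

### Orthogonal Designs

An *orthogonal design* on $B\subseteq[n]$ is a random vector $\xi\in\{-1,1\}^B$ with $\mathbb E\xi_i=0$ and $\mathbb E\xi_i\xi_j=0$ for distinct $i,j\in B$. The uniform distribution on $\{-1,1\}^B$ is an example.

## 3. Difference Gradients and Their Inflation

In this section, we describe the formulas under study and explain what their inflation means for PEACE.

A *difference gradient* $L$ is a family of vectors $a_s\in\mathbb R^n$, $s\in Q$, such that
$$\sum_sa_s=0,\qquad\sum_sa_ss^{T}=\mathrm{Id}.\tag{3}$$
We write
$$L_hg(x)=\frac1h\sum_sa_s\,g(x+hs),\qquad Lg=L_1g.$$
Condition (3) says that $L_hg=\nabla g$ for affine $g$. The *nodes* of $L$ are the vertices $s$ with $a_s\ne0$. There are at least $n+1$ of them. The choice $a_s=2^{-n}s$ gives $D$, and $(2h)^n|D_hg(x)|$ is the flux through the cube centered at $x$ in [6, Proposition 5.1].

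We call $L$ *interventional* if, for each $i$, the $i$th component of $Lg$ vanishes whenever $g$ does not depend on $x_i$. Equivalently, $a_{s,i}=-a_{s',i}$ whenever $s$ and $s'$ differ only in coordinate $i$. The $i$th component is then a combination of comparisons in which the other treatments are held fixed. Both $D$ and the forward differences are interventional.

The *inflation* of $L$ is
$$A(L)=\sup\left\{\frac{\|Lg\|_1}{\|\nabla g\|_1}:0\ne g\in C_c^1(\mathbb R^n)\right\}.$$
It is finite, and by scaling it is unchanged when $L$ is replaced by $L_h$. Since $L_hg\to\nabla g$, we have $A(L)\ge1$.

Now, let $\Omega$ be bounded and open, and let $f$ be continuous and positive on $\overline\Omega$. Extend $w=f^{2d}$ to a uniformly continuous function on $\mathbb R^n$ that lies between two positive constants. On the grid whose cubes have centers in $u+2h\mathbb Z^n$, the discrete PEACE computed with $L$ is
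$$(2h)^n\sum_{x\in u+2h\mathbb Z^n}w(x)\,|L_hg(x)|.$$
We have omitted the normalizing factor $4^d$. Averaging the weight over the edges of each cube, as in [6], changes this sum by a factor $1+o(1)$, uniformly in $g$. If $u$ is uniform in $[0,2h)^n$, then the expected value of the sum is $\int w|L_hg|$.

The following proposition shows that $A(L)$ governs the worst case for every such density and every degree.

**Proposition 3.1.** *Let*
$$R_h=\sup_{0\ne g\in C_c^1(\Omega)}\frac{\int w|L_hg|\,dx}{\mathrm{PEACE}_d(\mathbf X\to g(\mathbf X))}.$$
*Then $A(L)\le\liminf_{h\to0}R_h\le\limsup_{h\to0}R_h\le2A(L)+1$.*

*Proof.* See Appendix C. ∎

Next, we show that binary outcomes have the same worst case as smooth ones.

**Proposition 3.2.** *The inflation $A(L)$ is the supremum of $\|L1_E\|_1/P(E)$ over the bounded sets $E\subseteq\mathbb R^n$ with $0<P(E)<\infty$.*

*Proof.* See Appendix C. ∎

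**Remark 3.3.** A uniform comparison needs the random shift, because a narrow spike of height one at a grid vertex has arbitrarily small total variation. It must also be one-sided, because $L_hg=0$ whenever $g$ has period $2h$ in every coordinate.

## 4. A Dimension-Free Bound for the Full Cube Formula

In this section, we bound the inflation of $D$. We include the formulas obtained by applying $D$ to blocks of treatments, since they are needed later.

For an orthogonal design $\xi$ on $B$, define
$$L_\xi g(x)=\mathbb E\bigl[\xi\,g(x+\xi-\mathbf 1_{[n]\setminus B})\bigr].$$
If $\mathcal B$ is a partition of $[n]$ and $\xi^B$ is an orthogonal design on each $B\in\mathcal B$, then $\sum_BL_{\xi^B}$ satisfies (3). When every $\xi^B$ is uniform, we denote this difference gradient by $D^{\mathcal B}$. It is interventional, and it equals $D$ when there is only one block.

**Theorem 4.1.** *For every partition $\mathcal B$ of $[n]$, we have $A(D^{\mathcal B})\le\frac\pi2\sqrt{|\mathcal B|}$. In particular, for every $n$, every $h>0$ and every $g\in C^1_c(\mathbb R^n)$,*
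$$\int|D_hg|\,dx\le\frac\pi2\int|\nabla g|\,dx.$$

*Proof.* See Appendix B. ∎

## 5. Lower Bounds for Sparse Formulas

In this section, we show that a formula with few nodes has large inflation. For $T\subseteq[n]$, put
$$\|L\|_T=\sum_{y\in\{-1,1\}^T}\Bigl|\sum_{s:\,s_T=y}a_s\Bigr|.$$
In particular, $\|L\|_{[n]}=\sum_s|a_s|$. The following lemma tests $L$ on a bump that is narrow in the coordinates of $T$ and wide in the others.

**Lemma 5.1.** *For every nonempty $T\subseteq[n]$, we have $\|L\|_T\le\pi\sqrt{|T|}\,A(L)$.*

*Proof.* See Appendix C. ∎

Our first lower bound also covers random choices of nodes. A *randomized difference gradient* has integrable random coefficients such that $\sum_sa_s=0$ almost surely and $\mathbb E\sum_sa_ss^T=\mathrm{Id}$. Its inflation is defined with $\mathbb E\|Lg\|_1$ in place of $\|Lg\|_1$.

**Theorem 5.2.** *Let $n<N\le2^n$ and $r=n/\log_2N$. Every deterministic or randomized difference gradient that has at most $N$ nodes almost surely satisfies*
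$$A(L)\ge c\,\frac{\sqrt r}{\log(2r)}.$$

*Proof.* See Appendix C. ∎

For interventional formulas, the nodes form a subgraph of the cube. This gives a stronger bound.

**Theorem 5.3.** *Let $n<N\le2^n$. Every interventional difference gradient with at most $N$ nodes satisfies*
$$A(L)\ge\frac1{4\pi}\sqrt{\frac n{\lceil\log_{4/3}(4N/n)\rceil}}.$$

*Proof.* See Appendix C. ∎

## 6. Sparse Formulas of Optimal Inflation

In this section, we show that both lower bounds are attained up to absolute constants. In the interventional case, the block formulas suffice.

**Theorem 6.1.** *For $n<N\le2^n$, there is a partition $\mathcal B$ such that $D^{\mathcal B}$ has at most $N$ nodes and*
$$A(D^{\mathcal B})\le C\sqrt{\frac{n}{\log(2N/n)}}.$$

*Proof.* See Appendix C. ∎

The general case needs another construction. For each $k$ with $1\le 4^k\le r$, we divide the treatments into $4^k$ blocks and place a small orthogonal design on each block. We then average the resulting formulas over $k$.

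Informally, the main contribution to the inflation of the $k$th formula comes from the parts of a set whose ratio of volume to perimeter is about $2^{-k}/\sqrt{\log N}$. These parts are different for different $k$, and they share one total perimeter. Hence, averaging divides the inflation by the number of formulas. Proposition A.2 makes this precise, with constants independent of $n$.

**Theorem 6.2.** *Let $n^3\le N\le2^n$ and $r=n/\log_2N$. There is a deterministic difference gradient with at most $N$ nodes such that*
$$A(L)\le C\,\frac{\sqrt r}{\log(2r)}.$$

*Proof.* See Appendix B. ∎

**Corollary 6.3.** *Relation (1) holds for $n^3\le N\le 2^n$. For interventional formulas, the infimum is of order $\sqrt{n/\log(2N/n)}$ for all $n<N\le2^n$. Moreover, every difference gradient with $A(L)\le K$ has at least*
$$2^{\,cn/(K\log(2K))^2}$$
*nodes.*

*Proof.* The first two statements combine Theorems 5.2, 5.3, 6.1 and 6.2. For the last one, note that $K\ge 1$ and that $\sqrt r/\log(2r)\le CK$ implies $r\le C(K\log(2K))^2$. ∎

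## 7. Some Examples

In this section, we apply the results to familiar ways of reducing the cost of $D$.

### Forward Differences

The formula of [17], scaled to satisfy (3), has coefficient $-\mathbf 1/2$ at the vertex $-\mathbf 1$ and coefficient $e_i/2$ at the vertex $-\mathbf 1+2e_i$. Thus, $\sum_s|a_s|=(n+\sqrt n)/2$. Lemma 5.1 and the inequality $\|Lg\|_1\le\sum_i\|\partial_ig\|_1$ give
$$\frac{\sqrt n+1}{2\pi}\le A(L)\le\sqrt n.$$
The same formula satisfies $\|Lg\|_2\le\|\nabla g\|_2$. Hence, the loss would not occur for a quadratic measure of effect.

### Changing the Treatments One after Another

In the design of Morris [14], the nodes form a path on which each treatment is changed once. The two end nodes have $|a_s|=1/2$, and the other $n-1$ nodes have $|a_s|=1/\sqrt2$. By Lemma 5.1, $A(L)\ge\sqrt n/(\pi\sqrt2)$. For $n\ge49$, this exceeds the bound $\pi/2$ for $D$.

### Formulas of Polynomial Cost

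Let $N=n^a$, where $a\ge3$ is fixed and $n\to\infty$. Up to constants depending on $a$, the least inflation is $\sqrt n/(\log n)^{3/2}$ in general, and $\sqrt n/(\log n)^{1/2}$ for interventional formulas. The first of these lower bounds also applies to the Monte Carlo approximation
$$\frac1{2m}\sum_{j=1}^m\xi^{(j)}\bigl(g(x+\xi^{(j)})-g(x-\xi^{(j)})\bigr),\qquad2m\le N,$$
where the $\xi^{(j)}$ are uniform on $Q$. This holds although the approximation is unbiased for $Dg(x)$.

## 8. Conclusion

We showed that the discrete total variation of Faghihi and Saki never overstates the continuous one by more than a factor $\pi/2$, on average over the shifts of a cubic grid. We then found the order of the least inflation for every budget of at least $n^3$ vertices, and for every possible budget in the interventional case. A bound independent of the number of treatments requires exponentially many vertices.

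Our lower bounds concern formulas that, like the one in [6], take the Euclidean length of a linear expression in the values on one cube. They do not cover nonlinear formulas, such as sums of absolute differences along many directions, or formulas that use several cubes. The outcomes that realize the lower bounds vary with the mesh. We do not know whether the constant $\pi/2$ is best possible.

## Appendix A. Some Results on Thick Sets

All sets in this appendix are measurable subsets of $\mathbb T$, and inclusions are understood up to null sets. We denote by $\overline F$ the support of the measure $1_F\,dx$, and we set
$$F^\lambda=\{x:\operatorname{dist}(x,\overline F)<\lambda\}.$$
The distance to the empty set is $\infty$. For $t>0$, let $J_t(F)=P(F)-|F|/t$. A set $G$ of finite perimeter is called *$t$-thick* if $J_t(G)\le J_t(F)$ for every $F\subseteq G$.

The following lemma controls the neighborhoods of a thick set.

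**Lemma A.1.** *Let $G$ be $t$-thick, $H\subseteq G$ and $\lambda>0$. Then*
$$|G^\lambda\setminus G|\le t\,e^{\lambda/t}P(G),\qquad|G^\lambda\setminus H^\lambda|\le e^{\lambda/t}\,|G\setminus H|.$$

*Proof.* First, we show that $|\overline G\setminus G|=0$ by the usual density estimate. Fix $x\in\overline G$. Let $V_\mu$ be the ball with center $x$ and radius $\mu$, and put $m(\mu)=|G\cap V_\mu|>0$. For almost every small $\mu$,
$$P(G\cap V_\mu)+P(G\setminus V_\mu)=P(G)+2m'(\mu).$$
Thickness gives $P(G)\le P(G\setminus V_\mu)+m(\mu)/t$. Hence, the isoperimetric inequality yields
$$c_nm^{1-1/n}\le2m'+m/t$$
for some $c_n>0$. For small $\mu$, the last term is at most half of the left side, so $(m^{1/n})'\ge c_n/(4n)$. Thus, $G$ has positive lower density at every point of $\overline G$. The Lebesgue density theorem gives the claim.

Next, let $G'$ be a translate of $G$, and let $F$ have finite perimeter. By submodularity and the thickness of $G'$,
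$$J_t(F\cup G')\le J_t(F)+J_t(G')-J_t(F\cap G')\le J_t(F).\tag{4}$$
Let $z_1,z_2,\dots$ be dense in $\{|z|<\lambda\}$. The sets $G+z_i$ lie in $G^\lambda$, and we claim that they cover it. Let $W$ be the uncovered part. The continuous function $z\mapsto|W\cap(G+z)|$ vanishes at every $z_i$, and hence for all $|z|<\lambda$. Therefore,
$$\int_W\int_{|z|<\lambda}1_G(x-z)\,dz\,dx=0.$$
The inner integral is positive for $x\in G^\lambda$, so $|W|=0$.

Start with any $F\subseteq G^\lambda$ of finite perimeter and add the sets $G+z_i$ one at a time. By (4) and lower semicontinuity, $J_t(G^\lambda)\le J_t(F)$. That is,
$$P(G^\lambda)\le P(F)+|G^\lambda\setminus F|/t.\tag{5}$$

Finally, the gradient of the distance to a nonempty closed set has length one almost everywhere outside that set. By the coarea formula, every $F$ satisfies
$$|F^\lambda|=|\overline F|+\int_0^\lambda P(F^\mu)\,d\mu.$$
We use (5) at radius $\mu$, with $F=G$ and with $F=H^\mu$. Since $|\overline G|=|G|$ and $|\overline H|\ge|H|$, we get
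$$|G^\lambda\setminus G|\le\lambda P(G)+\frac1t\int_0^\lambda|G^\mu\setminus G|\,d\mu,$$
$$|G^\lambda\setminus H^\lambda|\le|G\setminus H|+\frac1t\int_0^\lambda|G^\mu\setminus H^\mu|\,d\mu.$$
Both assertions follow from Gronwall's inequality. ∎

The next proposition is the covering statement needed for Theorem 6.2. Its constants depend neither on the dimension nor on the number of scales.

**Proposition A.2.** *Let $E\subseteq\mathbb T$ have finite perimeter. Let $M\ge1$, $t_0>0$ and $t_k=2^{-k}t_0$. For $0\le k<M$, there are sets $G_k\subseteq E$ and Lipschitz functions $v_k:\mathbb T\to[0,1]$, with $v_k=1$ on $G_k$, such that*
$$\sum_{k=0}^{M-1}\left(\frac{|E\setminus G_k|}{t_k}+t_k\|\nabla v_k\|_2^2\right)\le CP(E),\qquad|\{v_k>0\}\setminus G_k|\le Ct_0P(E).$$

*Proof.* Put $G_M=E$. For $k=M-1,\dots,0$, let $G_k$ minimize $J_{t_k}$ among the subsets of $G_{k+1}$. A minimizer exists by compactness and lower semicontinuity, and it is $t_k$-thick.

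Set $\delta_k=|G_{k+1}\setminus G_k|/t_k$. Comparison with $G_{k+1}$ gives $P(G_k)+\delta_k\le P(G_{k+1})$. Hence,
$$P(G_0)+\sum_k\delta_k\le P(E).\tag{6}$$
Since $|E\setminus G_k|=\sum_{j\ge k}t_j\delta_j$, it follows that
$$\sum_k\frac{|E\setminus G_k|}{t_k}=\sum_j\delta_j\sum_{k\le j}2^{k-j}\le2P(E).$$

Now, let $u_j=\operatorname{dist}(\cdot,\overline{G_j})$, and define
$$\chi_j=\min\{1,(2-u_j/t_j)^+\},\qquad v_k=\max_{0\le j\le k}\chi_j.$$
Then $v_k=1$ on $G_k$. Also, define
$$U_0=G_0^{2t_0}\setminus G_0,\qquad U_j=G_j^{2t_j}\setminus G_{j-1}^{2t_j}\quad(1\le j<M).$$
By Lemma A.1, $|U_0|\le e^2t_0P(G_0)$ and $|U_j|\le e^2t_{j-1}\delta_{j-1}$. Thus, (6) gives
$$\sum_j|U_j|/t_j\le2e^2P(E).\tag{7}$$

Suppose that $v_k(x)>0$ and $x\notin G_k$. Let $j$ be the least index with $\chi_j(x)=v_k(x)$. If $j=0$, then $x\in U_0$. If $j\ge1$, then $\chi_j(x)>0$ and $\chi_{j-1}(x)<1$, so
$$u_j(x)<2t_j=t_{j-1}<u_{j-1}(x),$$
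and $x\in U_j$. Hence, $|\{v_k>0\}\setminus G_k|\le\sum_j|U_j|\le2e^2t_0P(E)$.

At almost every such point, $|\nabla v_k|=|\nabla\chi_j|\le1/t_j$. Almost everywhere on $G_k\cup\{v_k=0\}$, we have $\nabla v_k=0$. Therefore, by (7),
$$\sum_kt_k\|\nabla v_k\|_2^2\le\sum_j\frac{|U_j|}{t_j^2}\sum_{k\ge j}t_k\le4e^2P(E).\qquad∎$$

## Appendix B. Proofs of Theorems 4.1 and 6.2

By Proposition 3.2, it is enough to bound $\|L1_E\|_1$ for bounded sets $E$. Placing $E$ in a sufficiently large torus changes neither this norm nor $P(E)$. Hence, we work on $\mathbb T$ throughout this appendix.

Let $\xi$ be an orthogonal design on $B$. For $E\subseteq\mathbb T$, put
$$p(x)=\mathbb E\,1_E(x+\xi),\qquad j(x)=\mathbb E[\xi\,1_E(x+\xi)].$$
By translation invariance, $\|L_\xi1_E\|_1=\|j\|_1$. We say that $\xi$ has *profile* $(\kappa,\eta)$, where $0<\eta\le1/4$, if
$$|\mathbb E[\xi\varphi(\xi)]|\le\kappa\,I_\eta(\mathbb E\varphi(\xi))\quad\text{for every }\varphi:\{-1,1\}^B\to[0,1].\tag{8}$$

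We use the following identity twice. For a Lipschitz function $\rho:\mathbb T\to[0,1]$, put
$$q_\tau(x)=\mathbb E\rho(x+\tau\xi),\qquad j_\tau(x)=\mathbb E[\xi\rho(x+\tau\xi)].$$
The map $\tau\mapsto q_\tau$ is continuously differentiable into $L^1$, with derivative $\operatorname{div}j_\tau$. Let $\Psi\in C^1[0,1]$ have a piecewise $C^1$ derivative. Integration by parts gives
$$\frac d{d\tau}\int\Psi(q_\tau)=-\int\Psi''(q_\tau)\,\nabla_Bq_\tau\cdot j_\tau.\tag{9}$$
The finitely many points where $\Psi''$ is undefined do not matter, because $\nabla q_\tau=0$ almost everywhere on each level set of $q_\tau$.

**Lemma B.1.** *If $\xi$ has profile $(\kappa,\eta)$ and $E$ has finite perimeter, then*
$$\int\bigl(I_\eta(p)-I(\eta)\bigr)\le\kappa P_B(E).$$

*Proof.* Take $\Psi=I_\eta-I(\eta)$. Then $\Psi(0)=\Psi(1)=0$ and $|\Psi''|\le1/I_\eta$. By (8), $|j_\tau|\le\kappa I_\eta(q_\tau)$. Hence, the right side of (9) is at most $\kappa\|\nabla_Bq_\tau\|_1\le\kappa\|\nabla_B\rho\|_1$. It follows that
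$$\int\Psi(q_1)\le\int\Psi(\rho)+\kappa\|\nabla_B\rho\|_1.$$
Let $\rho$ run through mollifications converging to $1_E$. Then $\int\Psi(\rho)\to0$, $q_1\to p$ in $L^1$, and $\|\nabla_B\rho\|_1\le P_B(E)$. ∎

### Proof of Theorem 4.1

Let $\xi$ be uniform on $\{-1,1\}^B$. Realize it as the vector of signs of a standard Gaussian vector $\gamma\in\mathbb R^B$, so that $\mathbb E[\gamma\mid\xi]=\sqrt{2/\pi}\,\xi$.

Let $0\le\varphi\le1$ have mean $a\in(0,1)$, and put $z=\Phi^{-1}(1-a)$. For every unit vector $\theta\in\mathbb R^B$,
$$\mathbb E[(\theta\cdot\gamma)\varphi(\xi)]\le\mathbb E(\theta\cdot\gamma-z)^++za=I(a).$$
Therefore, $|\mathbb E[\xi\varphi(\xi)]|\le\sqrt{\pi/2}\,I(a)$, which also holds for $a\in\{0,1\}$. In particular, $\xi$ has profile $(\sqrt{\pi/2},\eta)$ for every $\eta$. Letting $\eta\to0$ in Lemma B.1, we obtain
$$\|j\|_1\le\sqrt{\pi/2}\int I(p)\le\frac\pi2P_B(E).$$
Now, sum over $B\in\mathcal B$ and apply (2). ∎

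For Theorem 6.2, we need two more lemmas. The first provides small designs with a good profile.

**Lemma B.2.** *There is an absolute constant $\kappa_0$ such that, for every nonempty $B$ and every $0<\eta\le1/4$, some orthogonal design on $B$ has profile $(\kappa_0,\eta)$ and takes at most $4|B|^2/\eta$ values.*

*Proof.* Let $m=|B|$ and $S=\lceil m/\eta\rceil$. Choose $y_1,\dots,y_S$ independently and uniformly in $\{-1,1\}^B$.

Let $\Lambda\subseteq[S]$ have $k\ge1$ elements. The coordinates of $k^{-1/2}\sum_{i\in\Lambda}y_i$ are independent, and their even moments are at most those of a standard Gaussian variable. Hence,
$$\mathbb E\exp\Bigl(\frac1{4k}\Bigl|\sum_{i\in\Lambda}y_i\Bigr|^2\Bigr)\le2^{m/2}.$$
By Markov's inequality, the bound
$$\Bigl|\sum_{i\in\Lambda}y_i\Bigr|^2\le4k\bigl(m+2k\log(eS/k)\bigr)$$
fails with probability at most $(eS/k)^{-2k}$. There are at most $(eS/k)^k$ sets of size $k$, and $\sum_{k\ge1}e^{-k}<1$. Thus, we may fix $y_1,\dots,y_S$ so that the bound holds for every $\Lambda$.

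Put $a=k/S$ and $\bar a=(a+\eta)/2$. Since $\sqrt{a\eta}\le\bar a\le\psi(\bar a)$ and $\psi(a)\le2\psi(\bar a)$, we have
$$\Bigl|\frac1S\sum_{i\in\Lambda}y_i\Bigr|^2\le4a\eta+8\psi(a)^2\le36\,\psi(\bar a)^2.$$
Let $\zeta=y_i$, where $i$ is uniform in $[S]$. Writing $\varphi=\int_0^11_{\{\varphi>\lambda\}}\,d\lambda$ and using the concavity of $\psi$, we get
$$|\mathbb E[\zeta\varphi(\zeta)]|\le6\,\psi\Bigl(\frac{\mathbb E\varphi(\zeta)+\eta}2\Bigr)\qquad(0\le\varphi\le1).\tag{10}$$

To obtain orthogonality, choose $l$ with $m<2^l\le2m$. Let $\omega$ consist of $m$ distinct nontrivial characters of $(\mathbb Z/2\mathbb Z)^l$, evaluated at a uniform point independent of $\zeta$. The coordinatewise product $\xi$ of $\omega$ and $\zeta$ is an orthogonal design. It takes at most $2mS\le4m^2/\eta$ values.

Multiplication by a fixed $\omega$ is an isometry. By conditioning on $\omega$ and using concavity again, we see that $\xi$ also satisfies (10). Since $\mathbb E\xi=0$, we may replace $\varphi$ by $1-\varphi$ in (8), and so assume that $a=\mathbb E\varphi(\xi)\le1/2$. Then
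$$\frac{a+\eta}2\le\eta+(1-2\eta)a\le\frac12.$$
Now, (8) follows because $\psi$ is increasing and $\psi\le CI$ on $[0,1/2]$. ∎

Lemma B.1 will control $j$ where $\eta\le p\le1-\eta$. The following lemma deals with the remaining points.

**Lemma B.3.** *Let $\xi$ have profile $(\kappa_0,\eta)$, and put $b=\log(1/\eta)$. Let $G\subseteq E$, and let $v:\mathbb T\to[0,1]$ be Lipschitz with $v=1$ on $G$. Then*
$$\int_{\{p\le\eta\}}p\;\le\;|E\setminus G|+\frac Cb\|\nabla_Bv\|_2^2+C\sqrt\eta\;|\{v>0\}\setminus G|.$$

*Proof.* Let $\ell$ equal $1$ on $[0,\eta]$ and $0$ on $[\sqrt\eta,1]$. In between, let $\ell(a)=\frac2b\log(\sqrt\eta/a)$. Define
$$H(a)=\int_0^a\ell(\lambda)^2\,d\lambda,\qquad\Psi(a)=H(a)-aH(1).$$
Then $\Psi$ is concave, $\Psi(0)=\Psi(1)=0$, and $0\le\Psi\le\sqrt\eta$.

Since $H(1)=H(1/2)$, concavity gives $H(a)\ge2aH(1)$ for $a\le1/2$. Hence, $H\le2\Psi$ on $[0,1/2]$. As $\ell$ is nonincreasing and vanishes on $[1/2,1]$, it follows that
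$$\min\{a,\eta\}\le2\Psi(a)\quad(0\le a\le\tfrac12),\qquad a\,\ell(a)^2\le2\Psi(a)\quad(0\le a\le1).\tag{11}$$

We apply (9) to $\rho=v^2$, and we put $F(\tau)=\int\Psi(q_\tau)$. The function $\Psi''$ vanishes outside $[\eta,\sqrt\eta]$. Inside this interval, $\eta\le\eta+(1-2\eta)a\le2a$, so
$$|\Psi''(a)|=\frac{4\ell(a)}{ba},\qquad I_\eta(a)\le Ca\sqrt b.$$
Also, by the Cauchy–Schwarz inequality,
$$|\nabla_Bq_\tau(x)|^2\le4q_\tau(x)\,\mathbb E|\nabla_Bv(x+\tau\xi)|^2.$$
Combining these bounds with (8), (9) and (11), we obtain
$$F'(\tau)\le\frac C{\sqrt b}\int\ell(q_\tau)|\nabla_Bq_\tau|\le\frac C{\sqrt b}\sqrt{F(\tau)}\,\|\nabla_Bv\|_2.$$
Thus, $\sqrt{F(1)}\le\sqrt{F(0)}+Cb^{-1/2}\|\nabla_Bv\|_2$. Since $\Psi(v^2)$ vanishes on $G\cup\{v=0\}$,
$$F(1)\le2\sqrt\eta\,|\{v>0\}\setminus G|+\frac Cb\|\nabla_Bv\|_2^2.\tag{12}$$

Let $p^*(x)=\mathbb E\,1_{E\setminus G}(x+\xi)$. Then $p\le q_1+p^*$ and $\int p^*=|E\setminus G|$. Consider a point where $p\le\eta$. If $q_1\le1/2$, then (11) gives
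$$p\le p^*+\min\{q_1,\eta\}\le p^*+2\Psi(q_1).$$
If $q_1>1/2$, then $q_1-p\ge1/4$, and so $p\le4\eta(q_1-p)$. Finally,
$$\int(q_1-p)^+\le\int(v^2-1_E)^+\le|\{v>0\}\setminus G|.$$
Integrating the two bounds for $p$ and using (12) proves the lemma. ∎

### Proof of Theorem 6.2

We may assume that $n$ exceeds any given absolute constant, since Theorem 6.1 covers bounded $n$. Set
$$\eta=11N^{-1/3}\le\frac{11}n,\qquad b=\log(1/\eta),\qquad M=1+\lfloor\log_4r\rfloor.$$
For large $n$, we have $\eta\le1/4$ and $b\ge c\log N$, so $n/b\le Cr$. Since $I(2\eta-2\eta^2)/I(\eta)\to2$ as $\eta\to0$, we may also assume that $I_\eta\ge\frac32I(\eta)$ on $[\eta,1-\eta]$. Equivalently,
$$I_\eta\le3\bigl(I_\eta-I(\eta)\bigr)\quad\text{on }[\eta,1-\eta].\tag{13}$$

For $0\le k<M$, we have $4^k\le r\le n$. Let $\mathcal B_k$ be a partition of $[n]$ into $4^k$ nonempty blocks of size at most $2n4^{-k}$. On each block $B$, take a design $\xi^B$ from Lemma B.2. Define
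$$L=\frac1M\sum_{k=0}^{M-1}\sum_{B\in\mathcal B_k}L_{\xi^B}.$$
This is a difference gradient, and its number of nodes is at most
$$\sum_k\sum_{B\in\mathcal B_k}\frac{4|B|^2}\eta\le\frac{8n^2}\eta\sum_k4^{-k}\le\frac{11n^2}\eta=n^2N^{1/3}\le N.$$

Let $E\subseteq\mathbb T$ have finite perimeter. For a block $B$, form $p$ and $j$ with $\xi^B$, and put
$$\sigma_B(E)=\int_{\{p\le\eta\}}p.$$
Where $\eta\le p\le1-\eta$, we bound $|j|$ by (8) and (13). Elsewhere, we use $|j|\le\sqrt{|B|}\min\{p,1-p\}$, which holds because $|\xi^B|=\sqrt{|B|}$ and $\mathbb E\xi^B=0$. Since $I_\eta\ge I(\eta)$ everywhere, Lemma B.1 gives
$$\|L_{\xi^B}1_E\|_1\le3\kappa_0^2P_B(E)+\sqrt{|B|}\,\sigma_B(E)+\sqrt{|B|}\,\sigma_B(\mathbb T\setminus E).\tag{14}$$

We sum each term of (14) over all blocks and all $k$. For the first term, (2) gives
$$\sum_k\sum_{B\in\mathcal B_k}P_B(E)\le\sum_k2^kP(E)\le2\sqrt r\,P(E).$$

For the second term, apply Proposition A.2 to $E$ with $t_k=2^{-k}/\sqrt b$. For every $B\in\mathcal B_k$, apply Lemma B.3 with $G_k$ and $v_k$. Since $\sum_{B\in\mathcal B_k}\|\nabla_Bv_k\|_2^2=\|\nabla v_k\|_2^2$, we obtain
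$$\begin{aligned}\sum_{B\in\mathcal B_k}\sqrt{|B|}\,\sigma_B(E)&\le C\,2^{-k}\sqrt n\left(4^k|E\setminus G_k|+\frac{\|\nabla v_k\|_2^2}b+4^k\sqrt\eta\,t_0P(E)\right)\\&=C\sqrt{\frac nb}\left(\frac{|E\setminus G_k|}{t_k}+t_k\|\nabla v_k\|_2^2+2^k\sqrt\eta\,P(E)\right).\end{aligned}$$
By Proposition A.2, the first two terms in the last parentheses have sum at most $CP(E)$ over $k$. For the remaining term, $\sum_k2^k\sqrt\eta\le2\sqrt{r\eta}\le2\sqrt{11}$. Hence,
$$\sum_k\sum_{B\in\mathcal B_k}\sqrt{|B|}\,\sigma_B(E)\le C\sqrt r\,P(E).$$

The third term of (14) is treated in the same way, since $P(\mathbb T\setminus E)=P(E)$. Therefore,
$$\|L1_E\|_1\le\frac{C\sqrt r}M\,P(E).$$
As $M\ge c\log(2r)$, the theorem follows. ∎

## Appendix C. Proofs of the Remaining Results

### Proof of Proposition 3.1

Fix $x_0\in\Omega$ and $0\ne g\in C_c^1(\mathbb R^n)$. For small $h$, the function $g((\cdot-x_0)/h)$ is supported in $\Omega$. By the continuity of $w$, its ratio in the definition of $R_h$ tends to $\|Lg\|_1/\|\nabla g\|_1$. This proves the lower bound.

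For the upper bound, we may assume that $w$ is smooth and Lipschitz. Indeed, mollifying $w$ changes $R_h$ by a factor arbitrarily close to one, uniformly in $h$.

Let $g\in C_c^1(\Omega)$. Let $u$ be its mollification at scale $\sqrt h$, and put $v=g-u$. Write $V=\int w|\nabla g|$, which is comparable to $\|\nabla g\|_1$. With implied constants independent of $g$ and $h$,
$$\|v\|_1=O(\sqrt h)V,\qquad\int w|\nabla u|\le\bigl(1+O(\sqrt h)\bigr)V.$$
By (3) and Taylor's formula,
$$\|L_hu-\nabla u\|_1=O(h)\|\nabla^2u\|_1=O(\sqrt h)V.$$
Hence, $\int w|L_hu|\le(1+O(\sqrt h))V$.

Since $w$ is Lipschitz, $\|wL_hv-L_h(wv)\|_1=O(\|v\|_1)$. Therefore,
$$\int w|L_hv|\le A(L)\int w|\nabla v|+O(\|v\|_1)\le\bigl(2A(L)+O(\sqrt h)\bigr)V.$$
Adding the bounds for $u$ and $v$ completes the proof. ∎

### Proof of Proposition 3.2

Mollifying $1_E$ and passing to the limit gives $\|L1_E\|_1\le A(L)P(E)$. Conversely, every $g\in C_c^1(\mathbb R^n)$ satisfies
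$$g=\int_0^\infty\bigl(1_{\{g>\lambda\}}-1_{\{g<-\lambda\}}\bigr)\,d\lambda,$$
and these level sets are bounded. Now, apply $L$, the triangle inequality and the coarea formula. ∎

### Proof of Lemma 5.1

Let $\rho(t)=\cos^2(\pi t/2)$ for $|t|\le1$, and $\rho(t)=0$ otherwise. Then $\rho\in C_c^1(\mathbb R)$, $\int\rho=1$ and $\int_{-1}^1(\rho')^2/\rho=\pi^2$. Define
$$g_R(x)=\prod_{i\in T}\rho(x_i)\prod_{i\notin T}\frac{\rho(x_i/R)}R.$$
Since $\int g_R=1$, the Cauchy–Schwarz inequality gives
$$\|\nabla g_R\|_1^2\le\int_{\{g_R>0\}}\frac{|\nabla g_R|^2}{g_R}=\pi^2\Bigl(|T|+\frac{n-|T|}{R^2}\Bigr).$$
For $s\in Q$, we have $\|g_R(\cdot+s)-g_R(\cdot+s_T)\|_1\le2n/R$. Moreover, the supports of the functions $g_R(\cdot+y)$, $y\in\{-1,1\}^T$, have disjoint interiors. Thus, $\|Lg_R\|_1\to\|L\|_T$ as $R\to\infty$, which proves the lemma.

For randomized $L$, the same argument and Fatou's lemma give
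$$\mathbb E\|L\|_T\le\pi\sqrt{|T|}\,A(L).\qquad∎\tag{15}$$

### Proof of Theorem 5.2

We treat randomized $L$, which includes the deterministic case. Let $\beta=\lceil3\log N\rceil$, and let $M$ be the least positive integer with $4^M\beta\ge n$. Then $cr\le n/\beta\le r$ and $M\le1+\log_4r\le N$.

Choose $i_1,i_2,\dots$ uniformly in $[n]$, independently of each other and of $L$. Set $T_0=\emptyset$, $T_M=[n]$, and
$$T_k=\{i_1,\dots,i_{4^k\beta}\}\qquad(1\le k<M).$$
These sets are nested, and $|T_k|\le4^k\beta$ for all $k\le M$.

Let $\mathcal G$ be the event that, for every $k<M$, any two nodes that agree on $T_k$ differ in at most $n4^{-k}$ coordinates. For $k=0$, this condition always holds. For $k\ge1$, two vertices that differ in more coordinates agree on $T_k$ with probability at most
$$(1-4^{-k})^{4^k\beta}\le N^{-3}.$$
A union bound over the levels and the pairs of nodes gives $\mathbb P(\mathcal G\mid L)\ge1/2$.

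Fix an order on $Q$. For a node $s$, let $z_k(s)$ be the first node that agrees with $s$ on $T_k$. Then $z_0$ is constant and $z_M(s)=s$. Since $\sum_sa_s=0$,
$$\sum_sa_s\cdot s=\sum_{k=1}^M\sum_sa_s\cdot\bigl(z_k(s)-z_{k-1}(s)\bigr),$$
where $s$ runs over the nodes. The vector $z_k(s)-z_{k-1}(s)$ depends only on $s_{T_k}$. The nodes $z_k(s)$ and $z_{k-1}(s)$ agree on $T_{k-1}$, so on $\mathcal G$ this vector has length at most $2^{2-k}\sqrt n$. Grouping the nodes according to $s_{T_k}$, we get
$$1_{\mathcal G}\,\Bigl|\sum_sa_s\cdot s\Bigr|\le\sum_{k=1}^M2^{2-k}\sqrt n\,\|L\|_{T_k}.$$

Now, $\mathbb E\sum_sa_s\cdot s=\operatorname{tr}\mathrm{Id}=n$. We take expectations and apply (15) conditionally on $T_k$. This gives
$$\frac n2\le\sum_{k=1}^M2^{2-k}\sqrt n\cdot\pi2^k\sqrt\beta\,A(L)=4\pi M\sqrt{n\beta}\,A(L).$$
Hence,
$$A(L)\ge\frac{\sqrt{n/\beta}}{8\pi M}\ge c\,\frac{\sqrt r}{\log(2r)}.\qquad∎$$

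### Proof of Theorem 5.3

For an edge $e=\{s,s'\}$ of $Q$ in direction $i$, put $m_e=|a_{s,i}|=|a_{s',i}|$. Then $|a_s|^2=\sum_{e\ni s}m_e^2$. By (3), $\sum_sa_{s,i}s_i=1$, so the edges in each direction have total weight at least $1/2$.

Consider the graph whose vertices are the nodes and whose edges are those with $m_e>0$. Let $k=\lceil\log_{4/3}(4N/n)\rceil$. Repeatedly delete a vertex whose current degree is at most $k$, together with its edges. The remaining graph $\Gamma$ is empty or has minimum degree greater than $k$. We claim that the number $n'$ of directions occurring in $\Gamma$ is at most $n/2$.

Let $R$ be a uniformly random subset of $[n]$. Let $\Gamma_R$ have the vertices of $\Gamma$ and those edges whose directions belong to $R$, and let $\nu(R)$ be its number of components. Consider the functions $s\mapsto s_i$, where $i\notin R$ occurs in $\Gamma$. They are constant on the components of $\Gamma_R$. They are also linearly independent on the vertices of $\Gamma$, because an edge in direction $i$ changes only $s_i$. Hence, there are at most $\nu(R)$ of them, and
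$$\mathbb E\nu(R)\ge n'/2.$$

To bound $\mathbb E\nu(R)$ from above, start at a vertex $s$ of $\Gamma$ and perform $k$ steps. At each step, examine the least direction that has not been examined before and in which $\Gamma$ has an edge at the current vertex. Such a direction exists by the degree bound. If it belongs to $R$, toss a fair coin to decide whether to cross that edge. Otherwise, stay.

Each step examines a new direction, so the number $K$ of tosses is binomial with parameters $k$ and $1/2$. Given $R$, different sequences of tosses lead to different endpoints, because the coordinate at their first disagreement is never changed again. All endpoints lie in the component $\Gamma_R(s)$ of $s$. A sequence of length $K$ has conditional probability $2^{-K}$. By the Cauchy–Schwarz inequality,
$$\frac1{|\Gamma_R(s)|}\le\sum_y\mathbb P(\text{the endpoint is }y\mid R)^2=\mathbb E[2^{-K}\mid R].$$
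Summing over $s$ and taking expectations gives
$$\mathbb E\nu(R)\le N(3/4)^k\le n/4.$$
This proves the claim.

Thus, in at least $n/2$ directions all edges have been deleted, and the deleted weight is at least $n/4$. Deleting a vertex $s$ removes at most $k$ edges, whose total weight is at most $\sqrt k\,|a_s|$. By Lemma 5.1 with $T=[n]$,
$$\frac n4\le\sqrt k\sum_s|a_s|\le\pi\sqrt{kn}\,A(L).\qquad∎$$

### Proof of Theorem 6.1

Let $m=1+\lfloor\log_2((N-1)/n)\rfloor$. Then $1\le m\le n$ and $\log_2(2N/n)\le3m$. Let $\mathcal B$ be a partition of $[n]$ into $\lceil n/m\rceil$ blocks of size at most $m$. All blocks share the vertex $-\mathbf 1$. Hence, the number of nodes of $D^{\mathcal B}$ is at most
$$1+\sum_{B\in\mathcal B}(2^{|B|}-1)\le1+\sum_{B\in\mathcal B}|B|\,2^{m-1}=1+n2^{m-1}\le N.$$
By Theorem 4.1,
$$A(D^{\mathcal B})\le\frac\pi2\sqrt{\frac{2n}m}\le C\sqrt{\frac n{\log(2N/n)}}.\qquad∎$$
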